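# Binary Variables in Iterative Learning Predictive Control: Tight Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative learning predictive control (ILPC) safely learns an unknown Lipschitz term by solving, before each iteration, a program with one binary variable for each of the $T$ time-steps. We ask whether another safe scheme could do without these variables. We construct stable single-input plants, with a realizable reference and an unknown term with two affine pieces, on which suitably tuned ILPC reaches tracking error $1/T$ in $O(\log T)$ iterations. Consider safe schemes that use $n_b\le T$ binary variables and polynomial further computation per iteration. Under the randomized Strong Exponential Time Hypothesis, none reaches error $1$ on all these plants within $2^{(1-\varepsilon)T-n_b}$ iterations, for any $\varepsilon>0$, whereas $O(2^{T-n_b}\log T)$ iterations suffice. For noise-free affine plants with a bounded feasible set, a strict Lipschitz bound and one strictly feasible initial trajectory, we show that linear programs match every tube-certified scheme, with an explicit overhead in iterations. With two initial trajectories and exponentially scaled data, the lower bound returns even if the unknown term is zero.

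## I. Introduction

Iterative learning control (ILC) uses the record of earlier executions of a task to choose the input for the next one [2]. Under hard constraints, each new input must be shown to be safe before it is tried. For uncertain linear plants this can be done by convex optimization [3]. Schemes for nonlinear plants often select among stored trajectories, which introduces integer variables [4].

The ILPC scheme of Zuliani, Balta, Rupenyan and Lygeros [1] is of the second kind. It bounds an unknown Lipschitz term by set-membership estimation [5]. At each time-step, one binary variable decides which of two stored states anchors the bound. In [1, Sec. VI] these variables are relaxed when the unknown term is known to be affine. This leaves open whether they are a feature of one formulation or a cost that every fast and safe scheme must pay.

Existing results do not settle this. The work in [6] identifies safe learning problems that admit convex programs, and [7] gives statistical lower bounds for safe exploration. Controllability of piecewise linear systems is NP-hard [8], but that difficulty is present with a known model. Deciding whether a safe policy exists is NP-hard for a general belief over Markov decision processes [9]. In [1], by contrast, a safe input is given, and tracking a realizable reference with a known model is easy.

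The closest results are the computational-statistical gaps for reinforcement learning with linear value functions [10], [11]. There the difficulty comes from noisy rewards, and the bound in the horizon is $\exp(\tilde\Omega(\sqrt T))$. We borrow their strategy of deciding satisfiability by simulating a learner. In our setting the difficulty comes from safety and persists without noise, and we determine the constant in the exponent.

*Contribution.* We construct plants on which ILPC, with an explicit tuning, needs $O(\log T)$ iterations. Under the randomized Strong Exponential Time Hypothesis (SETH), no safe learner handles all of them with total computation $2^{(1-\varepsilon)T}$ times a polynomial. Dropping any fixed fraction of the $T$ binary variables therefore costs exponentially many iterations, and a matching scheme shows that the exponent is exact. The bound does not depend on the estimator, the tube shape or the feedback law. Under $\mathrm{NP}\not\subseteq\mathrm{BPP}$, a superpolynomial bound holds with four states and exponentially scaled data.

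We then study noise-free plants that are affine without the learner being told so. Suppose the feasible set is bounded, the Lipschitz bound is strict, and one strictly feasible trajectory is given. Linear programs then match $k$ iterations of any tube-certified scheme in a number of iterations nearly linear in $k$. If two trajectories are given, the conditional lower bound holds even for a linear plant.

*Outline.* Sections II and III state the problem and recall ILPC. Section IV constructs the plants and Section V proves the lower bound. Sections VI and VII treat affine and linear plants.

*Notation.* $\mathbb Z_{[i,j]}$ is the set of integers from $i$ to $j$, and $a_+=\max\{a,0\}$. Throughout, $\|\cdot\|$ is the $\infty$-norm or its induced norm. For a trajectory it includes the maximum over time. Vector inequalities hold componentwise.

## II. Problem formulation

For $t\in\mathbb Z_{[0,T-1]}$ and iterations $k\ge1$, consider

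$$x_k(t+1)=A(t)x_k(t)+B(t)u_k(t)+f(x_k(t),t)+w_k(t),\qquad x_k(0)=\bar x. \tag{1}$$

The constraints are $H_xx_k(t)+H_uu_k(t)\le h$ and $H_Tx_k(T)\le h_T$. The *error* of iteration $k$ is $\|x_k-r\|$, where $r$ is a given reference.

**Assumption 1.** Each $f(\cdot,t)$ is $m$-Lipschitz, and $\|w_k(t)\|\le\bar w$.

Given gains $K(t)$, let $A_K=A+BK$ and $\bar m(t)=\|A_K(t)\|+m$. Let $\psi(t)$ collect the $1$-norms of the rows of $H_x+H_uK(t)$, and $\psi(T)$ those of $H_T$. We write $\mathscr Z^\eta$ for the state and input sequences that satisfy the constraints with right-hand sides lowered by $\psi(t)\eta(t)$.

**Assumption 2.** A noise-free trajectory $(x_0,u_0)$ of (1) is given, and $(r,v^*)$ is a noise-free trajectory for some unknown $v^*$. Both belong to $\mathscr Z^{\eta_0}$, where $\eta_0(0)=\bar w$ and $\eta_0(t+1)=\bar m(t)\eta_0(t)+2\bar w$.

An instance satisfying both assumptions is *admissible*. Probabilities refer to independent noise, uniform on $\{\|w\|\le\bar w\}$. Admissible instances satisfy Assumptions 1–4 and 6 of [1]. We do not impose Assumption 5 of [1], under which no constraint is ever active at an ILC solution, and we do not use the convergence theorem that rests on it.

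A *learner* is a randomized algorithm that receives all problem data except $f$ and $v^*$. The data are rational, with encoding length $n$. At each time-step the learner reads the state and returns an input, both to $n^{O(1)}$ bits.

A learner is *safe* if, on every admissible instance with $K=0$, the probability that it ever violates a constraint is at most $1/10$. This asks less than the guarantee in [1], and the learner may still use any feedback. It *solves* a family of instances *with work $W$* if, on each of them, with probability at least $1/2$ it completes an iteration with error at most $1$ within $W$ computation steps.

An *$n_b$-binary scheme* is a learner that, in each iteration, solves one mixed-binary convex quadratic program of size $n^{O(1)}$ with at most $n_b$ binary variables and performs $n^{O(1)}$ further steps. Convex quadratic programs are solvable in polynomial time [13], so one iteration takes work at most $2^{n_b}n^{O(1)}$.

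We use SETH [12] in its randomized form. It states that for every $\varepsilon>0$ there is a clause width for which no bounded-error algorithm decides satisfiability of $N$-variable CNF formulas in time $O(2^{(1-\varepsilon)N})$.

## III. Iterative learning predictive control

Before iteration $k$, the scheme of [1] solves the following problem, with $x_0^{\rm ref}=x_0$.

**Problem** $\mathcal P_{\rm ILC}$. Minimize $\|z-r\|_Q^2+c_1\sum_{t<T}\big(\xi(t)+\rho(t)/m\big)$ subject to $z(0)=\bar x$, $\eta(0)=0$, the binary choices $x^{\rm ref}(t)\in\{x_{k-1}(t),x^{\rm ref}_{k-1}(t)\}$, and

$$\begin{aligned}
&z(t+1)=A(t)z(t)+B(t)v(t)+d(t),\\
&\eta(t+1)=\bar m(t)\eta(t)+m\xi(t)+\rho(t)+\bar w,\\
&\|z(t)-x^{\rm ref}(t)\|\le\xi(t),\qquad \max_{d'\in\mathcal D(t)}\|d(t)-d'\|\le\rho(t),\qquad (z,v)\in\mathscr Z^\eta .
\end{aligned}\tag{2}$$

Here $\mathcal D(t)$ is the set-membership estimate at $x^{\rm ref}(t)$. It is a box of diameter at most $2\bar w$ that contains $f(x^{\rm ref}(t),t)$ [1, Lemma 1]. We call $x^{\rm ref}(t)$ the *anchor* at time $t$. The optimal anchors are stored as $x_k^{\rm ref}$, and $J_k$ denotes the optimal cost.

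For every feasible solution, the input $u=v+K(x-z)$ satisfies the constraints for all noise sequences [1, Lemmas 2 and 3]. ILPC refines this input with a shrinking-horizon MPC. The MPC cost is a sum of nonnegative terms, and for $K=0$ one of the terms at time $t$ is $\|u_k(t)-v(t)\|_P^2$.

We use three facts from [1, Props. 1–5]:

1. All problems remain feasible, and the constraints hold in closed loop.
2. $J_k$ is non-increasing.
3. Every optimal MPC cost in iteration $k$ is at most $J_k$.

The first two also hold when the MPC is omitted.

## IV. Construction of the plants

The plants force the state to cross a ridge on the way from $x_0$ to $r$. There is enough constraint margin for the crossing only if the early inputs encode a solution of a binary problem. Jumping over the ridge is unsafe, because $f$ has not been observed on the far side.

### A. Binary problems

A *binary problem* consists of $\gamma\in(0,1]$ and affine functions

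$$\ell_j(b)=\ell_j(0)+\sum_{t=1}^Nc_{j,t}b_t,\qquad j\in\mathbb Z_{[1,M]},$$

with $N\ge2$, $|c_{j,t}|\le1$, and $|\ell_j|\le N$ on $[0,1]^N$. It is *solvable* if $\min_j\ell_j(b)\ge\gamma$ for some $b\in\{0,1\}^N$. It is *unsolvable* if $\min_j\ell_j(b)\le0$ for all such $b$. We use two sources.

- For a CNF formula, $\ell_j$ counts the true literals of clause $j$, and $\gamma=1$. We may assume that no variable occurs twice in a clause.
- Subset sum, which is NP-complete [14], asks whether $\sum_t\omega_tb_t=\omega_0$ has a binary solution, for positive integers with $\omega_0<\sum_{t\ge1}\omega_t$. We take $\gamma=1/\max_{t\ge1}\omega_t$ and $\ell_{1,2}=\gamma\big(1\pm(\sum_t\omega_tb_t-\omega_0)\big)$.

For an unsolvable problem, rounding to a nearest binary vector gives

$$\min_j\ell_j(b)\le\sum_t\operatorname{dist}(b_t,\{0,1\})\qquad\text{for all }b\in\mathbb R^N. \tag{3}$$

### B. Dynamics and constraints

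Let $T=N+2$, $K=0$, and

$$\delta=\frac{\gamma}{100N^2},\quad L=\frac{4N}{\delta},\quad S=4L,\quad s_*=6N+\frac\gamma2,\quad m=\frac1{MS^4},\quad\lambda=1-2m.$$

Take any $\bar w\le m^2$. We often use $7mTS^2\le1/S\le\delta$ and $3s_*\le L$. Define the $1$-Lipschitz functions

$$\phi(p)=\min\{p,1-p\},\qquad g(p)=p-\tfrac32(p-s_*)_+ .$$

The function $g$ is the ridge. The function $\phi$ is a concave penalty on fractional values, a classical device [15].

The state is $x=(p,y_0,\dots,y_M)$ and the input is scalar. Up to the additive noise,

$$p(t+1)=\beta_tu(t),\qquad y_j(t+1)=\lambda y_j(t)+mc_{j,t+1}u(t)+f_j(x(t),t).$$

Here $\beta_N=S$ and $\beta_t=1$ otherwise. We set $c_{0,t}=2$ for $t\le N$, and $c_{j,t}=0$ for all $j$ when $t>N$. The $p$-component $f_p$ of $f$ is zero, and

$$f_j(x,t)=\lambda m\cdot\begin{cases}-\phi(p),&j\ge1,\ t\in\mathbb Z_{[1,N]},\\ -g(p),&j\ge1,\ t=N+1,\\ p,&j=0,\ t=N+1,\\0,&\text{otherwise.}\end{cases}$$

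The initial state has $p=0$, $y_0=2mN$, and $y_j=m(6N+\ell_j(0))$ for $j\ge1$. The constraints are

$$0\le u(t)\le1,\qquad y_j(T)\ge0\ \text{ for all }j,\qquad|p(T)-\tfrac12|\le mL .$$

Finally, $x_0$ and $r$ are the noise-free responses to $u_0=(m,\dots,m,\frac12)$ and $v^*=(1,\dots,1,\frac12)$.

The matrix $A$ is Schur, and the tube contracts because $\bar m=1-m$. Each $f(\cdot,t)$ has at most two affine pieces. A controller that knows $f$ can read $v^*$ from the $p$-component of $r$.

### C. Terminal margins

Define

$$\sigma_0(b,s)=2N+2\sum_tb_t+s,\qquad\sigma_j(b,s)=6N+\ell_j(b)-\sum_t\phi(b_t)-g(s)\quad(j\ge1).$$

**Lemma 1.** Consider a trajectory with inputs in $[0,1]$, and put $b=(u(0),\dots,u(N-1))$ and $s=p(N+1)$. Then $|y_j(t)|\le11mN$ for $t<T$, $|y_j(T)|\le3mS$, and

$$|y_j(T)-m\sigma_j(b,s)|\le m\delta .$$

These bounds remain true if $g$ is replaced by any $1$-Lipschitz function vanishing at $0$. Moreover, the instance is admissible.

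*Proof.* Unroll the recursion for $y_j$. The initial value, the inputs, the $\phi$-terms and the last value of $f_j$ contribute at most $7mN$, $2mN$, $mN$ and $m(S+1)$ in absolute value. The noise contributes at most $Tm^2$. This gives the first two bounds.

Every power of $\lambda$ that occurs lies in $[1-2mT,1]$, so replacing these powers by $1$ changes $y_j(T)$ by at most $6m^2TS$. Dropping the noise and replacing $\phi(p(t))$ by $\phi(b_t)$ changes it by at most $2Tm^2$. What remains is $m\sigma_j(b,s)$.

It follows that $x_0$ and $r$ have terminal margins at least $m\ge(2T+1)\bar w\ge\eta_0(T)$. The input constraints are not tightened, since $K=0$. ∎

## V. Analysis

### A. Convergence of the mixed-integer scheme

**Proposition 1** (Solvable problems). Suppose the binary problem is solvable. Run ILPC with $Q=I$, $c_1=m$ and $P=m^{-4}$, or run it with the same $Q$ and $c_1$ without the MPC. For every noise sequence and every choice of optimizers, $\|x_k-r\|\le1/T$ for all $k\ge C\log(N/\gamma)$, where $C$ is an absolute constant.

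*Proof.* See the Appendix. ∎

### B. Consequences of constraint satisfaction

**Proposition 2** (Unsolvable problems). Suppose the binary problem is unsolvable. For any safe learner, with probability at least $4/5$, $p_k(N+1)\le s_*$ for all $k$. On this event every error exceeds $3L$.

*Proof.* Define $f^\pm$ by changing $f$ at time $N+1$ only. Replace $g$ by

$$\hat g(p)=\min\{p,\ g(S)+S-p\}=\min\{p,\ 2L+\tfrac32s_*-p\},$$

and set $f_p^\pm=\pm m(p-s_*)_+$.

Both functions are $m$-Lipschitz and agree with $f$ for $p\le s_*$, so $x_0$ remains a trajectory. Since $\hat g(S)=g(S)$, the same $r$ is realized by changing the last input to $\frac12\mp m(S-s_*)\in[0,1]$. Thus $f^\pm$ define admissible instances with the same data as $f$.

Run the learner on $f$, $f^+$ and $f^-$ with common noise and random bits. Consider the first iteration in which $s=p(N+1)>s_*$. The three runs coincide up to and including the input $u(N+1)$ of that iteration. We show that the run on $f^+$ or the run on $f^-$ violates a constraint. We may assume that all inputs so far lie in $[0,1]$.

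If $s>2L$, the two values of $p(T)$ differ by $2m(s-s_*)>2mL$, so one of them is infeasible.

If $s\le2L$, then $\hat g(s)\ge s_*$. By Lemma 1 and (3), some $j\ge1$ has

$$y_j(T)\le m(6N-s_*+\delta)=m(\delta-\gamma/2)<0 .$$

Such an iteration therefore occurs with probability at most $2/10$. The last claim follows from $r_p(N+1)=4L$. ∎

### C. The trade-off between binary variables and iterations

Fix $\bar w=m^2/2$. Let $\mathcal C$ be the family of instances built from satisfiable CNF formulas, and $\mathcal C_4$ the family built from solvable subset-sum problems. In $\mathcal C$, the numbers $S$, $1/m$ and $1/\bar w$ are polynomial in $T$ and the state dimension. In $\mathcal C_4$ they may be exponentially large, but there are only four states.

**Theorem 1.**

1. On $\mathcal C$, ILPC tuned as in Proposition 1 has error at most $1/T$ from iteration $O(\log T)$ onward. On $\mathcal C_4$ this holds from iteration $O(n)$ onward.
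2. Under SETH, for every $\varepsilon>0$, no safe learner solves $\mathcal C$ with work $2^{(1-\varepsilon)T}n^{O(1)}$. In particular, no safe $n_b$-binary scheme solves $\mathcal C$ in $2^{(1-\varepsilon)T-n_b}n^{O(1)}$ iterations.
3. For $n_b\le T$, some safe $n_b$-binary scheme solves $\mathcal C$ in $O(2^{T-n_b}\log T)$ iterations.
4. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no safe learner solves $\mathcal C$ or $\mathcal C_4$ with polynomial work.

All four statements also hold with $\bar w=0$.

*Proof.* Statement 1 is Proposition 1.

For statements 2 and 4, suppose that a safe learner solves the family with work $W$. Given a formula or a subset-sum problem, construct the plant, including $f$, in polynomial time. Simulate the learner for $W$ steps, and accept if some iteration has error at most $1$.

For $\bar w=0$ the simulation is exact. For $\bar w>0$, each state component has conditional density at most $1/(2\bar w)$, and $\log W\le n^{O(1)}$. Sampling the noise to sufficiently many bits, still polynomial in $n$, therefore leaves all readings and the acceptance test unchanged with probability at least $0.99$.

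Solvable problems are accepted with probability at least $0.49$. By Proposition 2, unsolvable ones are accepted with probability at most $0.21$. A constant number of repetitions decides the problem in time $Wn^{O(1)}$, which proves statement 4. For formulas of any fixed width, $n=N^{O(1)}$ and $T=N+2$, which proves statement 2.

For statement 3, omit the MPC and split each $\mathcal P_{\rm ILC}$ into $2^{T-n_b}$ programs by fixing $T-n_b$ binary variables. Solve one program per iteration. Meanwhile, repeat the last certified input, initially $u_0$, and discard the data from these repetitions. By Proposition 1, $O(\log T)$ completed updates suffice, after which the scheme stops updating.

To keep the programs of polynomial size, round the stored measurements finely enough that raising the noise bound to $\bar w+m^2/2$ absorbs the rounding. On $\mathcal C$ this bound is at most $m^2$, so Proposition 1 still applies. The scheme is safe because it applies only $u_0$ and inputs satisfying (2). ∎

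**Remark 1.** Some schemes spend more time per iteration as their history grows. If iteration $k$ takes work $2^{n_b}k^an^{O(1)}$ for a constant $a$, statement 2 still excludes $2^{((1-\varepsilon)T-n_b)/(a+1)}$ iterations.

## VI. Binary constraint relaxation

The relaxation in [1, Sec. VI] relies on $f$ being affine for its safety. We now give a convex scheme that is safe for every Lipschitz $f$ and competitive when $f$ happens to be affine. In this section $\bar w=0$, states are read exactly, $K$ is arbitrary, and $r$ need not be realizable.

A run $x_1,\dots,x_k$ is *tube-certified* if, for each iteration $j$ and each time $i<T$, there is a plan satisfying (2) on $\mathbb Z_{[i,T]}$ such that

- each anchor $x^{\rm ref}(t)$ is the state at time $t$ of an earlier or initial trajectory;
- $\eta(i)\ge\|x_j(i)-z(i)\|$ and $u_j(i)=v(i)+K(i)(x_j(i)-z(i))$.

This covers ILPC with any tuning. It also covers variants that choose anchors from the whole history, with any number of binary variables.

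For $\nu\in\mathbb R^T$, let $\Psi\nu$ stack the vectors $\psi(t)\eta(t)$, where $\eta(0)=0$ and $\eta(t+1)=\bar m(t)\eta(t)+m\nu(t)$. The map $\Psi$ is linear and monotone. For a trajectory $x$, write $|x|=(\|x(t)\|)_{t<T}$.

**Assumption 3.** The single initial trajectory satisfies every constraint with margin at least $\mu_0>0$. Any two feasible trajectories are within distance $R$.

Let $\chi=\max\{2,\,R,\,R\|\Psi\mathbf 1\|/\mu_0\}$, and let $n_u$ be the number of inputs.

**Theorem 2.** Let Assumptions 1 and 3 hold with $\bar w=0$. There is a scheme that solves only linear programs, never violates a constraint, and has the following property. Suppose that each $f(\cdot,t)$ is affine and $(1-\kappa)m$-Lipschitz, with $\kappa\in(0,1]$. Then, for every tube-certified run $x_1,\dots,x_k$ and every $\varepsilon\in(0,1)$, the scheme attains error at most $\|x_k-r\|+\varepsilon$ within

$$Tn_u+O\Big(\frac{kT}{\kappa}\log\frac{kT\chi}{\varepsilon}\Big)$$

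iterations. The scheme does not know $k$, $\kappa$ or $\varepsilon$. Its programs have dimensions polynomial in those of the plant and in the iteration number.

*Proof.* Write inputs as $u(t)=q(t)+K(t)x(t)$. Let $X(q)$ be the resulting trajectory, $\mu(q)$ its vector of constraint margins, and $q_0$ the parameter of $x_0$. If $f$ is affine, so are $X$ and $\mu$.

*The scheme.* First perturb each of the $Tn_u$ coordinates of $q_0$ in turn. Since $\mu_0>0$, a safe perturbation size can be computed from the known data. Fit affine maps $\hat X$ and $\hat\mu$ to the results. Then, for $l=1,2,4,\dots$, solve

$$\min_{q_1,\dots,q_l}\|\hat X(q_l)-r\|\quad\text{s.t.}\quad2\Psi|\hat X(q_i)-\hat X(q_{i-1})|\le\hat\mu(q_i),\quad i\in\mathbb Z_{[1,l]}, \tag{4}$$

and apply $q_1,\dots,q_l$ in order. Since $\Psi$ is monotone, (4) can be written as a linear program.

Before applying $q_i$, check (2) for $z=\hat X(q_i)$ and $v=q_i+Kz$, with the smallest $\xi$ and $\rho$. The anchors are the observed trajectory of $q_{i-1}$. If a check fails, apply $q_0$ from then on. This makes the scheme safe for every $f$.

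If $f$ is affine, the fit is exact and $\rho\le m\xi$. The tightening is then at most $2\Psi\xi$, so all checks pass. It remains to exhibit a short feasible sequence for (4).

*Certificates give true margins.* Fix $j$ and $i$. Let $y^{j,i}$ follow $x_j$ up to time $i$, and afterwards follow the policy $v+K(x-z)$ of the plan at $(j,i)$. Put $\nu^{j,i}(t)=\|y^{j,i}(t)-x^{\rm ref}(t)\|$ for $t\ge i$, and $\nu^{j,i}(t)=0$ for $t<i$.

Dropping the superscripts, let $e=y-z$ and $\zeta(t)=\eta(t)-\|e(t)\|$. Then $\zeta(i)\ge0$, and for $t\ge i$,

$$\|e(t+1)\|\le\|A_K(t)\|\|e(t)\|+(1-\kappa)m\nu(t)+\rho(t),\qquad\eta(t)+\xi(t)\ge\zeta(t)+\nu(t).$$

With the recursion for $\eta$, this gives $\zeta(t+1)\ge\bar m(t)\zeta(t)+\kappa m\nu(t)$.

The margin of $y$ at time $t\ge i$ is at least $\psi(t)\zeta(t)$. Its earlier margins are nonnegative, since $x_j$ is feasible. Hence the margin vector of $y^{j,i}$ is at least $\kappa\Psi\nu^{j,i}$.

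*Averaging.* Let $\Xi=\sum_{j,i}\nu^{j,i}$, so that $\Xi\le kTR\mathbf 1$. Each $x_j(t)$ is within $\nu^{j,t}(t)$ of an earlier state at time $t$. By induction,

$$\|x_j(t)-x_0(t)\|\le\sum_{j'\le j}\nu^{j',t}(t).$$

The anchors of $y^{j,i}$ come from iterations before $j$, so we obtain both $|x_j-x_0|\le\Xi$ and $|y^{j,i}-x_0|\le\Xi$. Let $\bar q$ be the average of the parameters of the $kT$ trajectories $y^{j,i}$, and let $\tau=\kappa/(kT)$. Then

$$\mu(\bar q)\ge\tau\Psi\Xi,\qquad|X(\bar q)-x_0|\le\Xi,\qquad|X(\bar q)-x_k|\le2\Xi .$$

*A short sequence.* On the segment $(1-\theta)q_0+\theta\bar q$, the margin is at least $(1-\theta)\mu_0\mathbf 1+\theta\tau\Psi\Xi$. The step from $\theta=0$ to $\theta=1/(4kT\chi)$ therefore satisfies (4). So does every step from $\theta$ to $\min\{1,(1+\tau/2)\theta\}$. We reach $\bar q$ in $O(\tau^{-1}\log(kT\chi))$ steps.

Now let $q'$ be the parameter of $x_k$. On the segment $(1-\theta)q'+\theta\bar q$, the margin is at least $\theta\tau\Psi\Xi$. The step from $\theta$ to $\theta'=\theta/(1+\tau/4)$ satisfies (4), because $4(\theta-\theta')=\tau\theta'$. After $O(\tau^{-1}\log(\chi/\varepsilon))$ steps we have $\theta R\le\varepsilon$, and the trajectory is within $\varepsilon$ of $x_k$.

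The sequence can be padded by repeating its last point, and doubling $l$ costs a constant factor. ∎

The noise-free instances in $\mathcal C$ satisfy every hypothesis of Theorem 2 except that $f$ be affine. For them $\kappa=2m$, and both $1/\kappa$ and $\chi$ are polynomially bounded. Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time scheme extends Theorem 2 from one affine piece to two.

## VII. A linear example

The restriction to one initial trajectory is also needed. In this section the learner receives two trajectories as in Assumption 2. The true plant is linear, so the set of safe inputs is a polytope. The only obstacle is that the learner must remain safe for all Lipschitz $f$.

**Theorem 3.** There is a family of admissible noise-free instances with $f\equiv0$, a bounded feasible set, two strictly feasible initial trajectories, and entries of $O(T)$ bits, each of which has a tube-certified run with $x_2=r$. Under SETH, for every $\varepsilon>0$, no safe learner solves this family with work $2^{(1-\varepsilon)T}n^{O(1)}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, none solves it with polynomial work.

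*Proof.* Let $\ell_j$ be the clause counts of a CNF formula. Keep $T=N+2$ and $K=0$, but now set $m=4^{-T}$, $S=1/(8m)$ and $\beta=m^{-2}$. The plant is

$$p(t+1)=\beta u(t),\qquad y_j(t+1)=y_j(t)+c_{j,t+1}u(t),\qquad j\in\mathbb Z_{[1,M]},$$

with $p(0)=0$ and $y_j(0)=\ell_j(0)$. The constraints are $-1\le u\le2$ and

$$|p(T)|\le y_j(T)+2mN\quad\text{for all }j .$$

The initial trajectories $x^a$ and $x^b$ have inputs $(0,\dots,0)$ and $(1,\dots,1,0,0)$. The reference has input $(0,\dots,0,S/\beta,0)$. All three are strictly feasible. The family consists of the instances built from satisfiable formulas.

*Satisfiable formulas.* Let $b^*$ be a satisfying assignment. In iteration 1 apply $(b^*,S/\beta,0)$. At each time $t\in\mathbb Z_{[1,N]}$, anchor at the initial trajectory with the same $p(t)$. Then $\xi(t)\le N$ for $t\le N$, $\xi(N+1)=S$, and $\rho=0$. Since $(1+m)^T\le2$, the terminal tightening is

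$$2\eta(T)\le4m(N^2+S)\le1\le\ell_j(b^*).$$

In iteration 2 follow $r$, anchored at $x^a$ for $t\le N$ and at $x_1$ for $t=N+1$. The tightening is at most $2mN$. Both plans satisfy (2).

*Unsatisfiable formulas.* Define the *offsets* of an iteration as $o_t=\operatorname{dist}(p(t),\{0,\beta\})$ for $t\in\mathbb Z_{[1,N]}$, and $o_{N+1}=|p(N+1)|$. For $\theta\in[0,S/2]$, define $f^{\theta,\pm}$ as follows. At times $t\in\mathbb Z_{[1,N]}$, every $y$-component equals $-m(o_t-\theta)_+$. At time $N+1$, the $p$-component equals $\pm m(o_{N+1}-\theta)_+$. All other components vanish.

These functions are $m$-Lipschitz and preserve both initial trajectories. They realize $r$ with last input $\mp m(S-\theta)/\beta$. Hence they define admissible instances with the same data.

With common random bits, the runs on $0$ and on $f^{\theta,\pm}$ coincide until an offset first exceeds $\theta$. Suppose that this offset exceeds $\theta+8N$. In that iteration of either alternative run, (3) gives

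$$\min_jy_j(T)\le m^2\sum_{t\le N}o_t-m\sum_{t\le N}(o_t-\theta)_+\le\frac{mN}{16}-\frac m2\sum_{t\le N}(o_t-\theta)_+ .$$

If the offset occurs at some $t\le N$, the right-hand side is below $-2mN$, which is a violation. If it occurs at $t=N+1$, one of the two signs gives $|p(T)|>8mN$, which is again a violation.

Suppose now that the run on $f\equiv0$ reaches error $1$ within $k\le S/(160NT)$ iterations. Then one of its at most $kT$ offsets exceeds $S/2$. The violation just described occurs for every $\theta$, except possibly those lying at most $8N$ below one of these offsets. The exceptions have measure at most $8NkT\le S/20$, which is one tenth of the range of $\theta$.

Averaging over $\theta$ shows that a safe learner succeeds within $S/(160NT)=4^N/(80NT)$ iterations with probability at most $0.2/0.9=2/9$. For fixed clause width and large $N$, this number of iterations exceeds both work budgets in the statement. The simulation in the proof of Theorem 1 then decides satisfiability. ∎

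## VIII. Conclusion

Under SETH, the $T$ binary variables of ILPC cannot be reduced by a constant fraction without an exponential increase in the number of iterations on some plants. This holds for every safe learning rule, even with a contracting tube, a realizable reference and one kink per time-step. For noise-free affine plants under the hypotheses of Theorem 2, linear programs suffice, but a second initial trajectory restores the lower bound.

The lower bounds are worst-case statements for the $\infty$-norm, and they do not preclude convex schemes from working well on a given application. We do not know whether Theorem 2 extends to noisy plants.

## Appendix

### A. Proof of Proposition 1

The constants are those of Section IV. The argument has three parts.

1. Lemma 2 reduces $\mathcal P_{\rm ILC}$, up to errors of size $\delta$, to a problem in the inputs and anchors.
2. Lemma 3 shows that the optimizer advances almost as far as any candidate.
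3. Explicit candidates then lead over the ridge and on to $r$.

For a nominal input $v$, put $b=(v(0),\dots,v(N-1))$ and $s=Sv(N)$. Let $b'_t$ and $s'$ be the $p$-components of the anchors at times $t\in\mathbb Z_{[1,N]}$ and $N+1$. Set

$$\nu_0=0,\qquad\nu_t=|b_t-b'_t|,\qquad\nu_{N+1}=|s-s'|,\qquad\nu=\sum_t\nu_t .$$

The reduced margins and the reduced cost are

$$\begin{aligned}
\pi_0&=2N+2\sum_tb_t+s'-\nu,\\
\pi_j&=6N+\ell_j(b)-\sum_t\phi(b_t')-g(s')-\nu\qquad(j\ge1),\\
\Phi(b,s)&=\sum_t(1-b_t)^2+(S-s)^2 .
\end{aligned}$$

A *candidate* is a pair $(b,s)\in[0,1]^N\times[0,S]$, together with available anchors, such that $\nu\le L-\delta$ and $\pi_j\ge\delta$ for all $j\ge0$. We write $(b^k,s_k)$ for the optimizer in iteration $k$, and set $(b^0,s_0)=(0,0)$.

**Lemma 2.**

(i) Every feasible solution has $\pi_j\ge-\delta$ for all $j$, and cost at least $\Phi(b,s)-\delta$.

(ii) Every candidate extends to a feasible solution with cost at most $\Phi(b,s)+\delta$.

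(iii) For all $k\ge0$, $\ \sum_{t=1}^N|p_k(t)-b^k_t|+|p_k(N+1)-s_k|\le\delta$.

*Proof.* (i) Since $f_p=0$, we have

$$|z_p(t)-\beta_{t-1}v(t-1)|\le\rho(t-1)\le\eta(t).$$

Hence $\xi(t)+\eta(t)\ge\nu_t$. As $\bar m=\lambda+m$, it follows that

$$\eta(t+1)\ge\lambda\eta(t)+m\nu_t+\rho(t). \tag{5}$$

Let $z_j$ and $d_j$ denote the $y_j$-components of $z$ and $d$. Using $d_j(t)-\rho(t)\le f_j(x^{\rm ref}(t),t)$, we obtain

$$z_j(t+1)-\eta(t+1)\le\lambda\big(z_j(t)-\eta(t)\big)+mc_{j,t+1}v(t)+f_j(x^{\rm ref}(t),t)-m\nu_t .$$

Unroll this inequality. Its terms have total absolute value at most $m(2S+12N+2)\le3mS$. Replacing all powers of $\lambda$ by $1$, as in Lemma 1, gives

$$0\le z_j(T)-\eta(T)\le m\pi_j+6m^2TS .$$

Thus $\pi_j\ge-\delta$.

The terminal constraint on $p$ gives $\eta(T)\le mL$, so (5) yields $\rho(t)\le2mL\le mS$. Each of the $N+1$ squares in $\Phi$ therefore exceeds the corresponding term of the cost by at most $2mS^2$. This proves the cost bound.

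(ii) Take $v=(b,s/S,\frac12)$, $d(t)=f(x^{\rm ref}(t),t)$, $\rho(t)=2\bar w$, and the smallest $\xi$. The two size bounds in Lemma 1 hold for $z$ by the same calculation. Hence $\xi(t)\le\nu_t+22mN$, and

$$\eta(T)\le m\nu+m^2TS\le mL,\qquad z_j(T)\ge m(\pi_j+\nu)-6m^2TS\ge\eta(T).$$

Since $z_p(T)=\frac12$, the solution is feasible. The $p$-terms of its cost equal $\Phi(b,s)$. The $y$-terms sum to at most $(M+1)(T+1)(6mS)^2\le m$, and the regularizer is at most $m(L+1)$. These last two contributions total less than $\delta$.

(iii) In iteration 1 the pair $(0,0)$ is a candidate, so $J_k\le J_1\le2S^2$. By the third fact in Section III,

$$|u_k(t)-v(t)|^2\le2S^2m^4\le m^2 .$$

Without the MPC, $u_k=v$. In both cases the sum in (iii) is at most $(N+S)m+T\bar w\le\delta$. For $k=0$ the same bound follows from the choice of $u_0$. ∎

**Lemma 3.** Suppose that iteration $k$ has a candidate $(\tilde b,\tilde s)$ with $\tilde s\le S-L/4$. Then $s_k\ge\tilde s-\delta$. Moreover, if $s'$ is the anchor value chosen by the optimizer, then for all $j\ge1$,

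$$\sigma_j(b^k,s_k)\ge\tfrac32\big[(s_k-s_*)_+-(s'-s_*)_+\big]-\delta. \tag{6}$$

*Proof.* By Lemma 2 and $\delta L=4N$,

$$(S-s_k)^2\le(S-\tilde s)^2+N+2\delta\le(S-\tilde s+\delta)^2 ,$$

which gives the first claim. Since $\phi$ is $1$-Lipschitz,

$$\sigma_j(b^k,s_k)-\pi_j\ge g(s')-g(s_k)+s_k-s'.$$

Now use $\pi_j\ge-\delta$ and the definition of $g$. ∎

*Proof of Proposition 1.*

*Iteration 1 moves every $b_t$ close to one.* All anchors come from $x_0$. By Lemma 2(iii), $\pi_0$ is within $2\delta$ of $2N+\sum_tb_t-s$. The pair $(\mathbf 1,3N-3\delta)$ has $\pi_0\ge\delta$, $\nu\le4N$, and $\pi_j\ge N$ for $j\ge1$, so it is a candidate. Lemma 3 gives $s_1\ge3N-4\delta$, and Lemma 2(i) gives $s_1\le2N+\sum_tb^1_t+3\delta$. With Lemma 2(iii),

$$\sum_{t=1}^N|p_1(t)-1|\le8\delta,\qquad|p_1(N+1)-3N|\le5\delta .$$

*Iteration 2 crosses the ridge.* Both $x_1$ and $x_1^{\rm ref}=x_0$ are available. Let $b^*$ solve the binary problem. At time $t\le N$, anchor at $x_1$ if $b_t^*=1$ and at $x_0$ otherwise. At time $N+1$, anchor at $x_1$. Then

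$$\sum_t\phi(b_t')\le\sum_t|b'_t-b^*_t|\le9\delta,\qquad g(s')=s' .$$

For $\tilde s=6N+\gamma-19\delta$ we obtain $\nu\le4N$ and

$$\pi_j\ge6N+\gamma-18\delta-\tilde s=\delta\quad(j\ge1),\qquad\pi_0\ge2N+2s'-9\delta-\tilde s\ge2N-\gamma .$$

So $(b^*,\tilde s)$ is a candidate, and $s_2\ge s_*+\gamma/2-20\delta\ge s_*+30\delta$. Both available values of $s'$ are below $s_*$. Hence (6) gives $\sigma_j(b^2,s_2)\ge44\delta$ for all $j\ge1$.

*The margin grows geometrically.* Let $a_2=40\delta$ and $a_{k+1}=\min\{5a_k/4,L/4\}$. We claim that

$$s_k\ge\max\{s_*,a_k,s_0,\dots,s_{k-1}\},\qquad\min_{j\ge1}\sigma_j(b^k,s_k)\ge a_k \tag{7}$$

holds from $k=2$ until the first iteration with $s_k\ge S-L/2$. We have shown (7) for $k=2$.

Suppose that (7) holds and $s_k<S-L/2$. In iteration $k+1$, take the pair $(b^k,\ s_k+a_k-3\delta)$ with all anchors from $x_k$. Lemma 2(iii) gives

$$\nu\le a_k-2\delta,\qquad\pi_0\ge2N+s_k-\delta-\nu\ge\delta,\qquad\pi_j\ge a_k-\delta-\nu\ge\delta\quad(j\ge1).$$

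This is a candidate with $\tilde s\le S-L/4$, so

$$s_{k+1}\ge s_k+a_k-4\delta\ge\tfrac54a_k .$$

Every available value of $s'$ is at most $s_k+\delta$. Therefore (6) gives

$$\sigma_j(b^{k+1},s_{k+1})\ge\tfrac32(a_k-5\delta)-\delta\ge\tfrac54a_k ,$$

which proves (7) for $k+1$.

The sequence $a_k$ reaches $L/4$ after $O(\log(L/\delta))$ iterations. From then on, each iteration raises $s_k$ by at least $L/5$. Hence $s_k\ge S-L/2$ for some $k=O(\log(N/\gamma))$.

*The reference becomes a candidate.* In the next iteration take $(\mathbf 1,S)$ with all anchors from $x_k$. Then

$$\nu\le N+L/2+\delta\le3L/4,\qquad s'\ge3L,\qquad g(s')\le-L .$$

All $\pi_j$ are at least $L/4$, so this is a candidate and $J_{k+1}\le\delta$.

The optimal cost is non-increasing, so Lemma 2(i) gives $\Phi\le2\delta$ in this and every later iteration. By Lemma 2(iii), the error in $p$ at times up to $N+1$ is then at most $\sqrt{2\delta}+\delta$. The error in $p(T)$ is at most $mL$ by the terminal constraint, and the errors in the $y_j$ are at most $6mS$ by Lemma 1. Each of these bounds is at most $2\sqrt\delta\le1/(5N)\le1/T$. ∎
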